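# How many knives does the envy-free division of a multi-layered cake need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Igarashi and Meunier proved that, when $q$ is a prime power, $q-1$ long knives suffice to divide an $m$-layered cake without envy among $q\ge m$ groups of almost equal size, whatever the number $n$ of agents. They asked whether natural valuation functions yield a counterexample for other values of $q$. We show that additive valuations do, when $n$ is large.

We also determine all pairs $(m,q)$ for which a number of knives independent of $n$ suffices for additive valuations, with pieces that are non-overlapping but not necessarily contiguous. For $m=q$, the optimal number is $q-1$ if $q$ is a prime power, and exactly $2q-4$ if $q$ is twice an odd prime power. For $m=q$ and every other fixed $q$, some instances need $\Omega(\sqrt{\log n})$ knives. For $m<q$, a number depending only on $q$ always suffices. The lower bounds require $n$ to be large compared with $q$, and do not cover the case $n=q$.

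## 1. Introduction

A summer school runs several workshops in parallel throughout the day. The organizer splits the participants into groups of almost equal size and gives each group a timetable, so that every workshop hosts exactly one group at all times. Nobody should prefer the timetable of another group. A bell rings whenever groups change rooms. How often must it ring?

This is the multi-layered cake-cutting problem of Hosseini, Igarashi, and Searns [10], in the group version of Igarashi and Meunier [11]. The $m$ workshops are the layers, and each bell is a *long knife*. If the number $q\ge m$ of groups is a prime power, then $q-1$ long knives suffice for any number $n$ of agents, and the pieces can be taken contiguous within each layer [11, Theorem 1]. For other $q$, the counterexamples cited there use choice functions, which may depend on the entire division. Section 6 of [11] asks whether natural valuation functions also give counterexamples.

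We answer this question for groups, using additive valuations with positive, piecewise constant densities. Put

$$
\nu(q)=\begin{cases}q-1&\text{if } q \text{ is a prime power},\\ 2q-4&\text{if } q \text{ is twice an odd prime power},\\ \infty&\text{otherwise.}\end{cases}
$$

For $m=q$, any finite $N<\nu(q)$, and all large $n$, we construct instances for which $N$ knives do not suffice, even without contiguity (Theorem 1). Hence the theorem of Igarashi and Meunier fails for additive valuations at every $q$ that is not a prime power. For $q=12,15,20,21,\dots$, the number of knives must grow with $n$, and a contiguous solution may fail to exist however many knives are allowed.

Two existence results, both without contiguity, show that these examples cannot be pushed further. If $q$ is twice an odd prime power, then $2q-4$ knives suffice (Theorem 2). If $m<q$ and the valuations are additive, then a number of knives depending only on $q$ suffices (Theorem 3).

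For the summer school with additive valuations, ten workshops and ten groups thus need sixteen bells in the worst case. Eleven of each need ten bells, and twelve of each need unboundedly many. With eleven workshops and twelve groups, the number is bounded again.

**Related work.** For one layer, Segal-Halevi and Suksompong [16] obtain contiguous envy-free divisions among groups of arbitrary prescribed sizes. For several layers, Hosseini et al. [10] prove existence for individual agents once contiguity is dropped. Kawase, Roy, and Sanpui [13] count cuts under the related constraint that all pieces have equal length. For envy-freeness among $n$ individuals, they show that $2n-2$ cuts are optimal for prime powers, and that $O(n^{1.525})$ suffice in general.

Counterexamples with choice functions are due to Avvakumov and Karasev [2] and to Panina and Živaljević [15]. Such examples do not automatically carry over to valuations: identical continuous valuations on a segment admit an envy-free division for any number of agents [3].

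Our unbounded lower bound starts from the degree-zero map of Avvakumov and Kudrya [4], and follows the iterated coning of [2, 4] while tracking Lipschitz constants. For $q$ twice an odd prime power, Question 1.6 of [4] asks which connectivity of a free $S_q$-space, if any, forces every equivariant map to $\mathbb R^q$ to meet the diagonal. The proofs of Lemmas 2 and 5 show that the least such connectivity is $2q-5$.

Several other ideas are borrowed. The transfer argument in Lemma 2 is modelled on that of Özaydin [14]. The cup square in Lemma 5 is in the spirit of the Hopf invariant; compare [12]. The alternating sum in Lemma 3 comes from random utility theory [5]. Averaging the agents' demands is Gale's trick [9], used as in [11]. Lemma 6 follows the usual combination of the Margulis–Russo formula with the Efron–Stein inequality; see [6].

## 2. Model

Let $1\le m\le q\le n$ and $q\ge2$. The cake is $[m]\times[0,1]$, and we regard the second coordinate as time. Agent $i$ has an *additive valuation* $v_i$, that is, a probability measure on the cake that has a density.

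A *schedule* is a step function $x\colon[0,1]\to S_q$, considered up to finitely many points. At time $t$, group $j$ holds layer $x(t)(j)$, and is *idle* if this number exceeds $m$. Its *bundle* is
$$\mathcal A_j(x)=\{(\ell,t):\ell=x(t)(j)\le m\}.$$
Schedules describe exactly the complete non-overlapping multi-divisions of [11].

Let $X_N$ be the set of schedules with at most $N$ jumps. These are the divisions obtainable with $N$ long knives. A cut through only some layers also creates at most one jump, so our lower bounds apply to short knives as well. The distance $d(x,x')$ is the measure of $\{t:x(t)\ne x'(t)\}$. The space $X_N$ is compact, and each $v_i(\mathcal A_j(x))$ is continuous on it.

An assignment $\pi\colon[n]\to[q]$ is *balanced* if all groups have size $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. The *envy* of agent $i$ is $\max_jv_i(\mathcal A_j(x))-v_i(\mathcal A_{\pi(i)}(x))$. The assignment is *envy-free* if every agent has envy zero.

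Let $W\subset\mathbb R^q$ be the space of vectors with coordinate sum zero, with the Euclidean norm and unit sphere $S(W)$. A permutation $\rho$ acts on $\mathbb R^q$ by $\rho e_j=e_{\rho(j)}$. It acts on schedules by $(\rho x)(t)=x(t)\rho^{-1}$, which renames the groups. A map commuting with these actions is *equivariant*. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $q$.

The following standard fact is a consequence of total unimodularity; see the proof of [11, Lemma 4].

**Lemma 1.** *Let $(a_{ij})$ be a nonnegative $n\times q$ matrix with row sums $1$ and column sums $s_j$. There is an assignment $\pi$ with $a_{i\pi(i)}>0$ for all $i$ and $|\pi^{-1}(j)|\in\{\lfloor s_j\rfloor,\lceil s_j\rceil\}$ for all $j$.*

## 3. Lower bounds with as many layers as groups

Our main construction also rules out approximate envy-freeness.

**Theorem 1.** *Let $m=q$, and let $N$ be an integer with $0\le N<\nu(q)$. There are $\varepsilon>0$ and $n_0$ such that, for every $n\ge n_0$, some $n$ additive valuations with positive, piecewise constant densities have the following property: for every $x\in X_N$ and every balanced assignment, at least $\varepsilon n$ agents have envy at least $\varepsilon$.*

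*If $\nu(q)=\infty$, one can take $n_0=e^{O((N+1)^2)}$.*

When $\nu(q)=\infty$, the theorem thus gives a lower bound of $\Omega(\sqrt{\log n})$ knives. A division that is contiguous within each layer has at most $q(q-1)$ jumps. For these $q$, taking $N=q(q-1)$ therefore excludes every contiguous solution.

The proof has two parts. We first construct an equivariant map $X_N\to W$ without zeros. We then construct agents whose excess demand approximates a multiple of this map.

### 3.1. Tools from equivariant topology

We use two known results.

**(A)** If $q$ is neither a prime power nor twice a prime power, there is an equivariant map $S(W)\to S(W)$ of degree zero [4, Theorem 1.4(c),(d)].

**(B)** Let $\xi$ be a real vector bundle of rank $r$ over a finite connected complex $B$. Its stable cohomotopy Euler class $\gamma(\xi)$ lies in a module over the stable cohomotopy ring $\omega^0(B)$. The following properties hold; see [7, §2] and [8, Part II].

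- The class is natural and vanishes if $\xi$ has a nowhere-zero section. The converse holds when $\dim B\le2r-3$.
- A $k$-sheeted covering $f$ of $B$ has a transfer $f_*$ with $f_*f^*\gamma(\xi)=f_*(1)\gamma(\xi)$, where $f_*(1)$ restricts to $k\in\mathbb Z$ at a point.
- An element of $\omega^0(B)$ that restricts to $1$ at a point is invertible.

**Lemma 2.** *If $0\le N<\nu(q)$, there is a continuous equivariant map $F\colon X_N\to W$ with $\|F\|\ge1$ everywhere. If $\nu(q)=\infty$, its maximum norm and its Lipschitz constant can be taken to be $e^{O(N+1)}$.*

*Proof.* Divide $[0,1]$ into equal intervals $I_0,\dots,I_N$. For $\tau\in S_q$, put
$$\lambda_{i,\tau}(x)=\max\bigl(0,\;2(N+1)\,|\{t\in I_i:x(t)=\tau\}|-1\bigr).$$
For each $i$, at most one of these numbers is positive. Let $\lambda_i$ be their maximum, attained at $\tau_i$. Some $I_i$ has no jump in its interior, so some $\lambda_i$ equals $1$. Normalizing the $\lambda_i$ gives an equivariant map from $X_N$ to the join $E=S_q^{*(N+1)}$, which is a free complex of dimension $N$.

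If $N\le q-2$, then $E$ maps equivariantly to $S(W)$, because this sphere is $(q-3)$-connected. This settles the prime powers.

Suppose next that $q$ is not a prime power and $N\le2q-5$. Let $\xi$ be the bundle $E\times_{S_q}W$ over $E/S_q$, of rank $q-1$. For $0<s<q$, the subgroup $S_s\times S_{q-s}$ fixes a nonzero vector of $W$. Hence $\gamma(\xi)$ pulls back to zero under the $\binom qs$-sheeted covering
$$f_s\colon E/(S_s\times S_{q-s})\to E/S_q,$$
and so $(f_s)_*(1)\gamma(\xi)=0$. Since $q$ is not a prime power, the numbers $\binom qs$ have greatest common divisor $1$. Some integer combination of the elements $(f_s)_*(1)$ is therefore invertible, and $\gamma(\xi)=0$. By (B), $\xi$ has a nowhere-zero section, which gives an equivariant map $E\to S(W)$.

Finally, suppose that $\nu(q)=\infty$. Approximate the map in (A) by a smooth map and average it over $S_q$. The result is a smooth, equivariant, null-homotopic map $S(W)\to W\setminus\{0\}$. Extend it smoothly and without zeros to the unit hemisphere of $\mathbb R_{\ge0}\times W$, and then homogeneously to the whole half-space. After scaling, we obtain a $C$-Lipschitz map $H\colon\mathbb R_{\ge0}\times W\to W$ such that $H(0,\cdot)$ is equivariant and
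$$\|H(\lambda,z)\|\ge\max(\lambda,\|z\|).$$
The constant $C$ depends only on $q$. Define
$$z_0=0,\qquad z_{i+1}=\tau_i^{-1}H(\lambda_i,\tau_iz_i),\qquad F(x)=z_{N+1}.$$
When $\lambda_i=0$, the choice of $\tau_i$ does not matter. The map $F$ is equivariant by induction, and $\|F\|\ge\max_i\lambda_i=1$.

Consider a second schedule $x'$, with data $\lambda'_i,\tau'_i,z'_i$. Each $\lambda_{i,\tau}$ is $2(N+1)$-Lipschitz. Comparing directly if $\tau_i=\tau_i'$, and through $\lambda=0$ otherwise, we get
$$\|z_{i+1}-z'_{i+1}\|\le C\bigl(4(N+1)\,d(x,x')+\|z_i-z'_i\|\bigr).$$
Also $\|z_{i+1}\|\le C(1+\|z_i\|)$. Both bounds follow by induction. ∎

### 3.2. Encoding a map by additive agents

We first work in discrete time. Let $P$ be a finite nonempty set. A *word* is an element $\sigma\in S_q^P$, and $S_q$ acts freely on words as it does on schedules. A *path* is an element of $[q]^P$. The $j$-th bundle of $\sigma$ is the path $\sigma^j=(\sigma_t(j))_{t\in P}$.

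A *table* $w\in\mathbb R^{P\times[q]}$ gives a path $\alpha$ the value $\sum_tw(t,\alpha_t)$. It is *strict* if distinct paths have distinct values. For a strict table, define the excess demand
$$f_w(\sigma)=e_j-\tfrac1q(1,\dots,1),$$
where $\sigma^j$ is the most valuable bundle of $\sigma$. The map $f_w$ is equivariant.

The next lemma constructs a population whose demand is exactly balanced outside a single orbit.

**Lemma 3.** *Let $\tau\in S_q^P$ and $i\ne j$. There is a multiset of at most $2^q(q!)^{|P|}$ strict tables such that $\sum_wf_w$ equals $e_i-e_j$ at $\tau$ and vanishes outside the orbit of $\tau$.*

*Proof.* Let $Z$ be the linear space of tables that give the same value to $\tau^1,\dots,\tau^q$. Suppose that distinct paths $\alpha,\beta$ are tied for all tables in $Z$. Their indicator vectors then satisfy $1_\alpha-1_\beta=\sum_kc_k1_{\tau^k}$ for some vector $c$. Looking at a time where $\alpha$ and $\beta$ differ shows that $c=e_k-e_l$ for some $k\ne l$. Hence $\alpha=\tau^k$ and $\beta=\tau^l$. A generic $w_0\in Z$ therefore has no ties except among $\tau^1,\dots,\tau^q$.

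A small perturbation of $w_0$ can rank these $q$ paths in any order while preserving all strict comparisons. For $R\subseteq[q]\setminus\{i,j\}$, let $w_R$ be such a perturbation ranking first the paths indexed by $R$, then $\tau^i$, then $\tau^j$, and then the rest. Let $w'_R$ give the same order with $\tau^i$ and $\tau^j$ exchanged.

Fix a word $\sigma$, and let $T$ be the set of $k$ such that $\tau^k$ is a bundle of $\sigma$. The difference $f_{w_R}(\sigma)-f_{w'_R}(\sigma)$ is nonzero exactly when $i,j\in T$, no bundle of $\sigma$ has larger $w_0$-value than $\tau^i$, and $R\cap T=\emptyset$. When nonzero, it does not depend on $R$. Consequently
$$\sum_R(-1)^{|R|}\bigl(f_{w_R}(\sigma)-f_{w'_R}(\sigma)\bigr)$$
vanishes unless $T=[q]$, that is, unless $\sigma$ is in the orbit of $\tau$. At $\sigma=\tau$ it equals $e_i-e_j$.

It remains to remove the negative signs. Given a strict table $w$, permute its layers independently at each time, in all $(q!)^{|P|}$ ways. At any word, the excess demands of these tables add up to $\sum_{\sigma'\in S_q^P}f_w(\sigma')$. This is an invariant vector of $W$, so it is zero. Thus $-f_w$ is the sum of the excess demands of the other $(q!)^{|P|}-1$ tables. ∎

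Let $\Omega$ be the set of words on $[M]$ with at most $N$ *changes*, a change being an index $t$ with $\sigma_t\ne\sigma_{t+1}$. A table on $P\subseteq[M]$ evaluates such a word through its restriction to $P$.

**Lemma 4.** *Let $G\colon\Omega\to W\cap\mathbb Z^q$ be equivariant, with $\|G(\sigma)\|_1\le\Lambda$ for all $\sigma$. Then $G=\sum_wf_w$ on $\Omega$ for a multiset of at most*
$$\Lambda\,2^{N^2+q}M^N(q!)^{3N+2}$$
*strict tables, each defined on a nonempty subset of $[M]$.*

*Proof.* For $\tau\in\Omega$, let $P(\tau)$ consist of $1$ and of all $t,t+1$ such that $t$ is a change of $\tau$. Write $\tau\preceq\sigma$ if the two words agree on $P(\tau)$. In that case the changes of $\tau$ form a subset of those of $\sigma$, and $\tau$ is determined by $\sigma$ and this subset. In particular, the subset is proper unless $\tau=\sigma$.

By induction on the number of changes, we can therefore define an equivariant map $c\colon\Omega\to W\cap\mathbb Z^q$ by
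$$G(\sigma)=\sum_{\tau\preceq\sigma}c(\tau).$$
If $\sigma$ has $s$ changes, this sum has at most $2^s$ terms. Induction gives $\|c(\sigma)\|_1\le\Lambda2^{s(s+1)/2}\le\Lambda2^{N^2}$.

Choose one $\tau$ in each orbit. Write $c(\tau)$ as a sum of at most $\|c(\tau)\|_1$ vectors $e_i-e_j$, and apply Lemma 3 to each of them with the word $\tau|_{P(\tau)}$. At a word $\sigma$, the resulting tables contribute $c(\rho\tau)$ if $\rho\tau\preceq\sigma$ for some $\rho$, and zero otherwise. Summing over the orbits gives $G(\sigma)$. The count follows from $|\Omega|\le M^N(q!)^{N+1}$ and $|P(\tau)|\le2N+1$. ∎

### 3.3. Proof of Theorem 1

Take $F$ from Lemma 2. Choose $M$ so that $d(x,x')\le N/M$ implies $\|F(x)-F(x')\|\le1/2$. Divide time into $M$ equal slots, which identifies $\Omega$ with a subset of $X_N$.

By rounding on one word of each orbit, choose an equivariant map $G\colon\Omega\to W\cap\mathbb Z^q$ with $\|G-4qF\|\le q$. Lemma 4 realizes $G$ with some number $n_1$ of tables. After adding constants, we may assume that their entries are nonnegative.

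**The instance.** Put $K=\lfloor n/n_1\rfloor$, and divide every slot into $K$ equal subslots. For each table $w$, defined on $P$, and each $k\in[K]$, create an agent. Her density is $1+MKw(t,\ell)$ on layer $\ell$ in the $k$-th subslot of slot $t\in P$, and $1$ elsewhere. Normalize it by its total mass $q+\sum_{t,\ell}w(t,\ell)$, which does not depend on $K$. The remaining agents, fewer than $n_1$, have uniform densities.

**Its demand.** Fix $x\in X_N$, and put $\zeta=F(x)/\|F(x)\|$. Call $k$ *clean* if $x$ has no jump inside any $k$-th subslot. At least $K-N$ indices are clean.

For a clean $k$, the values of $x$ on the $k$-th subslots form a word $\sigma\in\Omega$. This word agrees with $x$ on every slot without an interior jump. Thus $d(x,\sigma)\le N/M$, and
$$\langle G(\sigma),\zeta\rangle\ge4q\cdot\tfrac12-q\ge1.\tag{1}$$

Since $m=q$, every bundle has length $1$. Before normalization, agent $(w,k)$ therefore values bundle $j$ at $1$ plus the $w$-value of $\sigma^j$. She has a unique favorite, given by $f_w(\sigma)$. Any other bundle gives her envy at least some $\varepsilon_1>0$ that depends only on the tables.

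**Counting envious agents.** Let $\pi$ be balanced, and let $b$ be the number of agents with clean indices who do not get their favorite. As $\zeta$ is a unit vector of $W$, we have $\sum_i\langle e_{\pi(i)},\zeta\rangle\le q$. All but at most $(N+1)n_1$ agents have clean indices, so (1) gives
$$\sum_i\langle e_{\pi(i)},\zeta\rangle\ge K-N-2b-(N+1)n_1.$$
Once $K\ge2\bigl(N+(N+1)n_1+q\bigr)$, it follows that $b\ge K/4\ge n/(8n_1)$. We can thus take $\varepsilon=\min(\varepsilon_1,1/(8n_1))$ and $n_0=O((N+1)n_1^2)$.

If $\nu(q)=\infty$, Lemma 2 allows both $M$ and $\Lambda$ to be $e^{O(N+1)}$. Lemma 4 then gives $n_0=e^{O((N+1)^2)}$. ∎

## 4. Envy-free division using $2q-4$ long knives

For prime powers, [11, Theorem 1] matches our lower bound. The next result matches it in the other finite case.

**Theorem 2.** *Let $q$ be twice an odd prime power, and let $m\le q\le n$. Every instance with additive valuations has a schedule in $X_{2q-4}$ with a balanced envy-free assignment.*

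Write $q=2p^k$, $G=(\mathbb Z_p)^k$, and $\Gamma=G\times\mathbb Z_2$. Let $\tau$ generate the factor $\mathbb Z_2$. Identify $[q]$ with $\Gamma$, which then acts on $W$ by translating coordinates. Put $N=2q-4$ and $E=\Gamma^{*(N+1)}$. This complex is free and $(N-1)$-connected.

**Lemma 5.** *Every continuous $\Gamma$-equivariant map $f\colon E\to W$ has a zero.*

*Proof.* Write $W=L\oplus V$, where $L$ is the line fixed by $G$. The element $\tau$ acts on $L$ by $-1$. Since $p$ is odd, the $q-2$ characters of $\Gamma$ that are nontrivial on $G$ come in conjugate pairs. Choosing one from each pair makes $V$ a complex representation.

Let $B=E/G$, and let $e\in H^{q-2}(B)$ be the Euler class of $E\times_GV$, with coefficients in $\mathbb F_p$. It is the pullback of a product of nonzero linear forms in the polynomial part of $H^*(BG)$. The map $H^i(BG)\to H^i(B)$ is bijective for $i<N$ and injective for $i=N$. Hence $e^2\ne0$. Since $\tau$ commutes with $G$, it preserves the homotopy class of the classifying map $B\to BG$. It therefore acts trivially on $H^{q-2}(B)$.

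Suppose that $f=(f_L,f_V)$ has no zero. The zero set $Z\subseteq B$ of the section $f_V$ splits, according to the sign of $f_L$, into disjoint closed sets $Z_+$ and $Z_-$. These are exchanged by $\tau$. The section defines a relative Euler class in
$$H^{q-2}(B,B\setminus Z)=H^{q-2}(B,B\setminus Z_+)\oplus H^{q-2}(B,B\setminus Z_-),$$
and thus a decomposition $e=e_++e_-$.

As $\tau$ preserves the section and the complex orientation, $e_-=\tau^*e_+=e_+$. On the other hand, $e_+e_-=0$, because the open sets $B\setminus Z_+$ and $B\setminus Z_-$ cover $B$. Hence $e^2=4e_+e_-=0$, a contradiction. ∎

*Proof of Theorem 2.* A point $\sum_{s=0}^Nt_s\gamma_s$ of $E$ encodes a schedule with consecutive intervals of lengths $t_0,\dots,t_N$, in which group $j$ holds layer $j-\gamma_s$ during interval $s$. This is a continuous $\Gamma$-equivariant map $E\to X_N$. For $\beta>0$, put
$$a_{ij}(x)=\frac{\exp(\beta v_i(\mathcal A_j(x)))}{\sum_l\exp(\beta v_i(\mathcal A_l(x)))}.$$
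By Lemma 5, some schedule satisfies $\sum_ia_{ij}(x)=n/q$ for all $j$. Let $\beta\to\infty$ along a sequence for which the schedules and the matrices converge. The limit matrix is supported on favorite bundles of the limit schedule, and Lemma 1 finishes the proof. ∎

## 5. Envy-free division with a spare group

The arithmetic condition disappears as soon as some group is idle at each time.

**Theorem 3.** *For every $q\ge2$ there are $N$ and $\eta>0$ with the following property. Consider $m<q$ layers and any number $n\ge q$ of agents with additive valuations. Let $\alpha$ be a probability vector with $\sum_j|\alpha_j-1/q|\le\eta$. Then some schedule in $X_N$ has an envy-free assignment in which each group $j$ has $\lfloor\alpha_jn\rfloor$ or $\lceil\alpha_jn\rceil$ members.*

The choice $\alpha_j=1/q$ gives a balanced assignment. In the proof, idle time plays the role of a price. By adding worthless layers, we may assume that $m=q-1$, so that "layer $q$" means being idle.

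### 5.1. Preliminaries

Let $Y=\{y\in W:\max_jy_j-\min_jy_j\le1/2\}$ and $\theta=1/(4q)$. A pair $(y,D)$, with $y\in Y$ and $\emptyset\ne D\subsetneq[q]$, is *separated* if
$$y_b-y_a\ge2\theta\qquad\text{for all }a\in D,\ b\notin D.$$
Every boundary point of $Y$ belongs to a separated pair, obtained from the largest gap between its sorted coordinates.

A *random rule* consists of a uniform $\sigma\in S_q$, a uniformly chosen group $b$ other than the idle group $a=\sigma^{-1}(q)$, and an independent uniform $u\in[0,1]$. Its *state at $y$* is $\sigma$ if $y_a-y_b\le u$. Otherwise, its state is obtained from $\sigma$ by letting $a$ take the layer of $b$. Any given permutation with idle group $a$ is then the state with probability
$$\frac1{q!}\Bigl(1-\frac1{q-1}\sum_b(y_a-y_b)\Bigr).\tag{2}$$
Only differences between coordinates of $y$ matter. We use $r$ time slots with independent rules, and write $\chi(y)\in S_q^r$ for the word of their states.

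Consider a table with $w(g,\ell)>0$ for $\ell<q$ and $w(g,q)=0$, where $g\in[r]$. Let $V(\chi)\in\mathbb R^q$ be the vector of the values of the bundles of $\chi$. The table is *generic* if distinct subsets of $[r]\times[q-1]$ have distinct total weights. In that case there is a unique group with the most valuable bundle, which we call the *winner*. Define
$$\eta=\frac{\theta}{8q^3\,q!}.$$

**Lemma 6.** *Let $r\ge2$, let $w$ be generic, and let $(y,D)$ be separated. Let $\varphi(s)$ be the probability that the winner of $\chi(y+s1_D)$ is in $D$. Then $\varphi(\theta)\le|D|/q-4\eta$.*

*Proof.* We first observe that if $y_a\le y_b$, then $b$ wins at least as often as $a$. To see this, let $y'$ be $y$ with these two coordinates exchanged. By (2), the law at $y$ is obtained from the law at $y'$ by letting $b$, when idle, take the layer of $a$ with some probability. This cannot turn a win of $b$ into a loss. Moreover, $b$ wins at $y'$ exactly as often as $a$ wins at $y$. Applying the observation at $y+2\theta1_D$ gives $\varphi(2\theta)\le|D|/q$.

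Call $D$ and its complement the two *sides*. In a *move*, the idle group takes the layer of a group on the other side. Moves are reversible. As $s$ increases in $[0,2\theta]$, states change only by moves in favor of $D$, and these cannot take the win away from $D$. Each such move carries probability at rate $1/(q!\,(q-1))$. Differentiating the product measure gives
$$\varphi'(s)\ge\frac1{q\cdot q!}\sum_g\Pr\bigl(\text{some move in slot }g\text{ changes the winning side}\bigr).\tag{3}$$
Here the probability is over the other slots, and the move may start from any state of slot $g$.

We claim that, with the other slots fixed, if no move in slot $g$ changes the winning side, then that side does not depend on slot $g$ at all. Let $c$ be the group with the largest value outside slot $g$. Let $S$ be its side and $S'$ the other side. It suffices to reach by moves, from any state, a state in which $S$ wins.

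If $S'$ has one member, make that member idle. Otherwise, let $\ell$ be the best layer of slot $g$, and proceed as follows.

1. If $\ell$ is held in $S$, make a member of $S'$ idle and let it take $\ell$. Now some $b\in S'$ holds $\ell$.
2. If $c$ is not idle, make a member of $S'\setminus\{b\}$ idle and let it take the layer of $c$.
3. Let $c$ take $\ell$. Then $c$ wins.

This proves the claim. By the Efron–Stein inequality, the sum in (3) is therefore at least $\varphi(s)(1-\varphi(s))$.

If $\varphi(\theta)<1/(2q)$, the lemma is immediate. Otherwise $1/(2q)\le\varphi\le1-1/q$ on $[\theta,2\theta]$, and hence $\varphi(2\theta)-\varphi(\theta)\ge\theta/(2q^3q!)=4\eta$. ∎

We next bound the event that $D$ wins by a function on which the slots have bounded total influence. Put $\beta=\theta/(q(q-1)^2)$ and $J=4q^2/(\beta\eta)$, and assume $r>J$. Let $h_g=\max_\ell w(g,\ell)$. Define a scale $B>0$ and numbers $\iota(g)$ by
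$$\iota(g)=\min(1,h_g/B),\qquad\sum_g\iota(g)=J.$$
The scale is unique and depends continuously on $w$. For $U\in\mathbb R^q$, put
$$\psi_D(U)=\Bigl[1+\frac{\max_{a\in D}U_a-\max_{b\notin D}U_b}{B}\Bigr]_0^1,$$
where the brackets denote truncation to $[0,1]$. Then $\psi_D(U)=1$ whenever $D$ contains a maximizer of $U$. Moreover,
$$\|U-U'\|_\infty\le h_g\quad\Longrightarrow\quad|\psi_D(U)-\psi_D(U')|\le2\iota(g).\tag{4}$$

**Lemma 7.** *For every table as above and every separated pair $(y,D)$,*
$$\mathbb E\,\psi_D\bigl(V(\chi(y))\bigr)\le|D|/q-3\eta.$$

*Proof.* By continuity, we may assume that $w$ is generic. Fix $a\in D$ and $b\notin D$, and pass from $y$ to $y+\theta1_D$. No slot decreases $V_a-V_b$. Independently in each slot, the best layer passes from $b$ to $a$ with probability $\beta$.

The sum of $\iota(g)$ over the slots where this happens has mean $\beta J\ge2$ and variance at most $\beta J$. By Chebyshev's inequality, it is at least $1$ except with probability at most $4/(\beta J)=\eta/q^2$. Thus, with probability at least $1-\eta$, all the differences $V_a-V_b$ increase by at least $B$. In that event, if $\psi_D>0$ at $y$, then $D$ wins at $y+\theta1_D$. Now apply Lemma 6. ∎

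### 5.2. Proof of Theorem 3

Put $\delta=\eta/(12J)$. Choose a finite set $\mathcal N$ of separated pairs such that, for each separated $(y,D)$, some $(y',D)\in\mathcal N$ satisfies $\|y-y'\|_\infty\le\delta$. Fix an integer $r>8J^2|\mathcal N|/\eta^2$. These choices depend only on $q$. We prove the theorem with $N=2r-1$.

Fix $\varepsilon>0$, which will tend to zero at the end.

**Choosing the slots.** Given consecutive, possibly degenerate intervals $T_1,\dots,T_r$ partitioning $[0,1]$, give agent $i$ the table
$$w_i(g,\ell)=v_i(\{\ell\}\times T_g)+\varepsilon\qquad(\ell<q).$$
Denote the associated quantities by $V_i$, $h_{i,g}$, $\iota_i$, and $\psi_{i,D}$. The function $I(g)=\sum_i\iota_i(g)$ depends continuously on the partition. A degenerate slot minimizes $I$, so its maximum is always attained at a nondegenerate slot. By the Knaster–Kuratowski–Mazurkiewicz theorem, there is a partition for which all slots maximize $I$. We fix this partition, which satisfies
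$$\frac1n\sum_i\iota_i(g)=\frac Jr\qquad\text{for every }g.\tag{5}$$

**Choosing the rules.** Call a slot *uncertain at $y'$* if its rule satisfies $|y'_a-y'_b-u|\le3\delta$. This has probability at most $6\delta$. For $(y',D)\in\mathcal N$, let
$$Z_{y',D}=\frac1n\sum_i\psi_{i,D}\bigl(V_i(\chi(y'))\bigr)+\frac{2J}r\,\#\{\text{slots uncertain at }y'\}.$$
By Lemma 7, its mean is at most $|D|/q-2\eta$. By (4) and (5), changing one rule changes it by at most $4J/r$. The Efron–Stein inequality therefore bounds its variance by $8J^2/r$. By Chebyshev's inequality and the choice of $r$, we can fix the rules so that
$$Z_{y',D}<|D|/q-\eta\qquad\text{for all }(y',D)\in\mathcal N.\tag{6}$$

**A continuous family of schedules.** For $y\in Y$, define $x(y)\in X_{2r-1}$ as follows. In each slot, use the permutation $\sigma$ of its rule, except that $a$ takes the layer of $b$ during the initial fraction $[(y_a-y_b-u)/\delta]_0^1$ of the slot.

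Let $U_{ij}(y)$ be $v_i(\mathcal A_j(x(y)))$ plus $\varepsilon$ times the sum of the fractions of slots during which group $j$ is active. The formula for the fractions also applies to degenerate slots. Then $U_{ij}$ is continuous, and slot $g$ contributes to it an amount in $[0,h_{i,g}]$.

Let $(y,D)$ be separated, and take a corresponding $(y',D)\in\mathcal N$. The schedule $x(y)$ agrees with $\chi(y')$ on every slot that is not uncertain at $y'$. Changing the uncertain slots one at a time and using (4)–(6), we obtain
$$\frac1n\sum_i\psi_{i,D}(U_i(y))\le Z_{y',D}<|D|/q-\eta\le\sum_{j\in D}\alpha_j.\tag{7}$$

**Balancing the demand.** Let $\mathcal D(y)$ be the set of averages $\frac1n\sum_ip_i$, where each $p_i$ is a probability vector supported on the maximizers of $U_i(y)$. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives $y\in Y$ and $z\in\mathcal D(y)$ such that $y$ minimizes $\langle\,\cdot\,,z-\alpha\rangle$ over $Y$.

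Suppose that $z\ne\alpha$. Then $y$ is on the boundary of $Y$, so some pair $(y,D)$ is separated. By (7), $\sum_{j\in D}(z_j-\alpha_j)<0$. Adding $\theta1_D$ to $y$ and projecting to $W$ gives a point of $Y$ with a smaller inner product, a contradiction.

Hence $z=\alpha$. Lemma 1 gives an assignment with the required group sizes in which every agent has envy at most $r\varepsilon$. Since $X_{2r-1}$ is compact and there are finitely many assignments, letting $\varepsilon\to0$ completes the proof. ∎

## 6. Concluding remarks

**Prescribed group sizes.** The freedom to choose unequal sizes in Theorem 3 is absent when $m=q$. Take $n/m$ disjoint time slots, and let each agent value only one layer in one slot, with one agent for each such pair. In an envy-free assignment, a group contains at most one agent from any slot without an interior jump. With $N$ knives, every group therefore has at most $n/m+(m-1)N$ members. We do not know whether all fixed proportions strictly below $1/m$ can be achieved with boundedly many knives.

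**The rate of growth.** Alon's theorem [1] uses at most $mn(q-1)$ cuts to split time into $q$ parts that are equally valuable to every agent on every layer. Rotating the layers from one part to the next makes all agents indifferent. For fixed $m=q$ with $\nu(q)=\infty$, the worst-case number of knives thus lies between $\Omega(\sqrt{\log n})$ and $O(n)$. Its order remains open.

**Individual agents.** The construction of Section 3 relies on cancellations among many agents. It does not decide whether $n=q$ agents with additive valuations always admit an envy-free division that is both non-overlapping and contiguous, which is the original question of [10].

## References

1. N. Alon. Splitting necklaces. *Advances in Mathematics* 63 (1987).
2. S. Avvakumov and R. Karasev. Envy-free division using mapping degree. *Mathematika* 67 (2021).
3. S. Avvakumov and R. Karasev. Equipartition of a segment. arXiv:2009.09862.
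4. S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. *Discrete & Computational Geometry* 66 (2021). Numbering as in arXiv:1910.12628.
5. H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, Stanford University Press, 1960.
6. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
7. M. C. Crabb. *$\mathbb Z/2$-Homotopy Theory*. Cambridge University Press, 1980.
8. M. C. Crabb and I. M. James. *Fibrewise Homotopy Theory*. Springer, 1998.
9. D. Gale. Equilibrium in a discrete exchange economy with money. *International Journal of Game Theory* 13 (1984).
10. H. Hosseini, A. Igarashi, and A. Searns. Fair division of time: Multi-layered cake cutting. IJCAI 2020; arXiv:2004.13397.
11. A. Igarashi and F. Meunier. Envy-free division of multi-layered cakes. arXiv:2106.02262.
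12. R. Karasev and P. Landweber. Estimating the higher symmetric topological complexity of spheres. arXiv:1106.1549.
13. Y. Kawase, B. Roy, and M. A. Sanpui. Exact cut complexity of equal-length proportional cake cutting. arXiv:2610.19733.
14. M. Özaydin. Equivariant maps for the symmetric group. Preprint, 1987.
15. G. Panina and R. Živaljević. Envy-free division via configuration spaces. arXiv:2102.06886.
16. E. Segal-Halevi and W. Suksompong. How to cut a cake fairly: A generalization to groups. *American Mathematical Monthly* 128 (2021).
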